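\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\title{Limits of the power series approximation for Markov-modulated coupled queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider two stable Markov-modulated queues that both receive input and share a server with weights $w$ and $1-w$. We ask what can be recovered from the power series of the mean queue lengths at $w=0$ and $w=1$. Let $W$ be the interval of weights at which both interior drifts are negative. If the jumps have finite second moments, the series determine the means outside $W$. Among models with jump tails $O(\exp(-cn/\log^{2}n))$, they determine the means everywhere. Both the interval and the exponent $2$ are sharp. For every model with exponential tails and every $a>2$, we construct two versions of it whose means coincide outside $W$ and differ at every point of $W$. Only the batches arriving at the empty system are changed, and their tails are $O(\exp(-n/\log^{a}n))$. The two versions have the same Pad\'e approximants of all orders. If these batches have exponential tails on a scale $B$, accuracy $B^{-4}$ at a point of $W$ takes $\exp(\Theta(\sqrt B))$ coefficients in the worst case. For level-independent arrivals and bounded service jumps, we show that models with uniformly bounded means can share any finite number of coefficients and still differ by a constant in $W$.
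\end{abstract}

\section{Introduction}
The purpose of this work is to find how far the power series approximation (PSA) of coupled queues can be taken. We work with the Markov-modulated reflected random walks $\{(X_1(t),X_2(t),J(t));t\ge0\}$ of Dimitriou \cite{dim}. Service is given only in phase $J(t)=0$. When both queues are non-empty they receive fractions $w$ and $1-w$ of the capacity, and otherwise the non-empty queue receives all of it.

The weights $w=0$ and $w=1$ give priority systems, which can be solved explicitly. The PSA computes the Taylor coefficients of the mean queue lengths at these two points. It then reaches intermediate weights by truncation or by two-point Pad\'e approximants. We study whether this last step can be justified, for these approximants or for any other rule based on the same coefficients.

The simplest example consists of two parallel queues with loads $\rho_1,\rho_2$, where $\rho_1+\rho_2<1$. The answer changes on the interval $W=(\rho_1,1-\rho_2)$, where each queue is guaranteed more than its own load. Outside $W$ the coefficients always determine the means. Inside $W$ they need not, even when all of them are known exactly and the batch sizes have moments of every order.

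\subsection{Related work}
Coupled processors were analysed through boundary value problems by Fayolle and Iasnogorodski \cite{fi}; see also \cite{cb}. Expansions in the load go back to \cite{hkr,rs}, among others. The expansion in the weight, combined with Pad\'e approximation, is due to Walraevens, van Leeuwaarden and Boxma \cite{wlb}. Dimitriou extended it to retrial queues \cite{dimr}, to tandem queues with breakdowns \cite{dimt}, and to the class considered here \cite{dim}.

These four papers are the closest to ours. In \cite{wlb,dimr,dimt}, analyticity in an unspecified neighbourhood of $w=0$ is treated by the implicit function theorem, and accuracy at other weights is assessed numerically. We know of no earlier result identifying the weights at which the series determine the means, and of no lower bound for methods based on them.

Several of our tools are borrowed. Lemma \ref{comp} combines a perturbation formula in the style of Schweitzer \cite{schw} with a relation between reflected and killed walks in the style of Siegmund \cite{sieg}. Writing a smooth function as a mixture of Cauchy kernels is the method of Dyn'kin and of Helffer and Sj\"ostrand; see \cite{dyn,ds}. The exponential cost of continuing a general analytic function along a narrow channel is discussed by Trefethen \cite{tref}. The new step is to show that Cauchy kernels occur exactly as differences of mean queue lengths.

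\subsection{Contribution}
\paragraph{Fundamental contribution}
Under the standing assumptions of Section \ref{model}, we prove the following.
\begin{enumerate}
\item The series at $0$ and $1$ determine the means outside $W$. Within the class of models with jump tails $O(\exp(-cn/\log^2n))$, one series determines them on $[0,1]$ (Theorem \ref{pos}).
\item Neither the set of weights nor the exponent $2$ can be improved. Counterexamples are obtained from any model with exponential tails by changing the arrivals at the empty system. Moreover, a positive multiple of any smooth function with compact support in $W$ is the difference of two mean queue lengths (Theorem \ref{main}).
\item When the added arrivals have exponential tails on a scale $B$, the best possible error from $M$ coefficients decays geometrically in $M$, but only at rate $\exp(-\Theta(\sqrt B))$ (Theorem \ref{rate}).
\item When arrivals do not depend on the level and service jumps are bounded, for each $M$ there are two models that share $M$ coefficients at both ends and differ by a constant at a given point of $W$. Their means are bounded uniformly in $M$ (Theorem \ref{hom}).
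\end{enumerate}

\paragraph{Applications}
The interval $W$ contains $w=1/2$ in every symmetric model. For the network used to illustrate the truncated series in \cite[Section 8.1]{dim}, formula \eqref{window} below gives $W\approx(0.365,0.683)$. Our lower bounds apply to every rule whose input consists of the Taylor coefficients of the means and the parameters that the two models have in common. They do not apply to methods that use the full transition rates, such as the boundary value method.

Section \ref{model} describes the model, and Section \ref{fun} expresses differences of means through exit times. Theorems \ref{pos}--\ref{hom} are proved in Sections \ref{psa}--\ref{special}, one in each. Section \ref{conc} concludes, and two technical estimates are given in the appendices.

\section{Model description}\label{model}
The level $X=(X_1,X_2)$ lies in $\Z_+^2$, and the phase $J$ is an irreducible Markov chain on $\{0,\ldots,N\}$. As in \cite[Section 2]{dim}, the transitions obey three rules.
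\begin{enumerate}
\item In phase $0$, a batch $b\in\Z_+^2\setminus\{0\}$ arrives at rate $q_b(0)$ if $X\ne0$, and at rate $q^{(0)}_b(0)$ if $X=0$.
\item In phase $0$, service at queue 1 causes the jump $(-1,j)$ at rate $q^{(1)}_{-1,j}(0)$, and service at queue 2 causes the jump $(i,-1)$ at rate $q^{(2)}_{i,-1}(0)$, where $i,j\ge0$. An empty queue is not served. If both queues are non-empty, these rates are multiplied by $w$ and $1-w$, respectively.
\item In the other phases, and at phase changes, the level has only non-negative jumps. Their rates depend on neither the level nor $w$.
\end{enumerate}
All jump measures are assumed finite, with finite second moments. We write $|x|=|x_1|+|x_2|$, and $c,C$ denote positive constants that may change from line to line. Our object is the vector of stationary means
\[
f(w)=(f_1(w),f_2(w))=(\E_wX_1,\E_wX_2).
\]

Observe the process only while $J=0$. An excursion of the phase then acts as one more batch, whose law does not depend on the level. Let $\nu$ and $\nu^0$ be the resulting batch rate measures away from the origin and at the origin, and let $\pi_w$ be the stationary law of the observed process. By \cite[Section 3]{dim}, the generating functions of the level in the different phases satisfy $\Pi_k=F_{0,k}\Pi_0$. The factors $F_{0,k}$ involve only the rates in rule 3. Hence
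\begin{equation}\label{cens}
f(w)=f_*+\sum_x x\,\pi_w(x),
\end{equation}
where $f_*$ depends on neither $w$ nor the rates in rules 1 and 2. From now on we work with the observed process.

Put $\lambda_i=\sum_b b_i\nu(b)$ and
\[
\mu_1=\sum_jq^{(1)}_{-1,j}(0),\quad r_1=\sum_jjq^{(1)}_{-1,j}(0),\quad
\mu_2=\sum_iq^{(2)}_{i,-1}(0),\quad r_2=\sum_iiq^{(2)}_{i,-1}(0).
\]
We assume $\mu_1,\mu_2>0$ and choose the time unit so that $\sum_b\nu(b)+\mu_1+\mu_2<1$. Let $\kappa_1=\mu_1+r_2$, $\kappa_2=\mu_2+r_1$ and $\kappa=(-\kappa_1,\kappa_2)$. The interior drifts are $d_1(w)=\kappa_1(w_--w)$ and $d_2(w)=\kappa_2(w-w_+)$, where
\begin{equation}\label{window}
w_-=\frac{\lambda_1+r_2}{\kappa_1},\qquad w_+=\frac{\mu_2-\lambda_2}{\kappa_2},\qquad W=(w_-,w_+).
\end{equation}
Throughout we assume $0<w_-<w_+<1$. The outer inequalities say that both queues receive input. The middle one is the stability condition.

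For $a\ge0$ let $\Omega_a(s)=s/\log^a(e+s)$. A model \emph{satisfies} $(\mathrm T_a)$ if, for some $c>0$, the function $\xi\mapsto\exp(c\,\Omega_a(|\xi|))$ is integrable under $\nu$, $\nu^0$ and the two service jump measures. We call a model \emph{light-tailed} if it satisfies $(\mathrm T_0)$. This includes every model with bounded jumps, because the number of jumps in an excursion of the phase has a geometric tail.

For a non-negative measure $\sigma$ on $\Z_+^2\setminus\{0\}$, we write $f_\sigma$ for the mean vector after $\sigma$ has been added to $q^{(0)}(0)$. This does not change $W$.

\begin{remark}
The model in \cite{dim} leaves $q^{(0)}(0)$ free, although its functional equations are written for $q^{(0)}(0)=q(0)$. A general $q^{(0)}(0)$ adds a term independent of $w$ to the coefficient of $\Pi_0(0,0)$ and leaves the kernel unchanged. It can represent, for instance, work accumulated during a vacation of the idle server. Theorems \ref{main} and \ref{rate} use this freedom. Theorem \ref{hom} does not.
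\end{remark}

\section{The balance equations}\label{fun}
Let $A$, $S_1$, $S_2$ be the translation-invariant generators of the arrivals $\nu$ and of the two services at full capacity. Let $Q_w$ be the generator of the observed process. It equals $A+wS_1+(1-w)S_2$ on the interior $I=\{1,2,\ldots\}^2$. Measures are row vectors, and $\langle m,h\rangle=\sum_xm(x)h(x)$.

\subsection{Stability condition}
Put $\ell(x)=x_1/\kappa_1+x_2/\kappa_2$ and $\gamma=w_+-w_-$. Then $Q_w\ell=-\gamma$ away from the origin. By Foster's criterion, the origin is reached from every state and is positive recurrent. Also,
\[
Q_w\ell^2\le-2\gamma\ell+C(1+\langle\nu^0,\ell^2\rangle).
\]
The usual drift bound and the identity $\langle\pi_w,Q_w\ell\rangle=0$ give
\begin{equation}\label{stab}
\sum_x|x|\pi_w(x)\le C(1+\langle\nu^0,\ell^2\rangle),\qquad
\pi_w(0)=\pi^\circ:=\frac{\gamma}{\gamma+\langle\nu^0,\ell\rangle}.
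\end{equation}
Here $C$ depends only on the service rates, a lower bound for $\gamma$, and an upper bound for the second moment of $\nu$.

If $m$ is a summable signed measure of mass one and $mQ_w=0$, then $m=\pi_w$. Indeed, $Q_w$ is bounded, so $m=me^{tQ_w}\to\pi_w$ as $t\to\infty$.

\subsection{Reduction to a killed walk}
Let $p_w=wp_1+(1-w)p_0$ be the step law of the stochastic matrix $\mathrm{Id}+A+wS_1+(1-w)S_2$ on $\Z^2$. Let $Y$ be the random walk with this step law, and let $\tau$ be its exit time from $I$. Put $t_w(k)=\E_k\tau$, with $t_w=0$ off $I$. Let $L_w$ be the $I\times I$ block of $A+wS_1+(1-w)S_2$. The walk stays in $\Z_+^2$ up to time $\tau$, so optional stopping and a first-step decomposition give
\begin{equation}\label{exit}
t_w(k)\le\ell(k)/\gamma,\qquad L_wt_w=-1.
\end{equation}

Let $D$ be the $I\times\Z_+^2$ block of $S_1-S_2$, so that $D(k,x)=(p_1-p_0)(x-k)$. Let $D^I$ be its $I\times I$ block. The rows of $D$ sum to zero, and its column at the origin vanishes. Moreover, $Dx_1=-\kappa_1$ and $Dx_2=\kappa_2$. The affine expressions $p_\omega$ and $L_\omega=L_0+\omega D^I$ also make sense for complex $\omega$.

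\begin{lemma}\label{comp}
Let $m$ be a probability measure on $\Z_+^2$ with finite mean. Suppose that $mQ_w=\beta D$, where $\beta$ is a signed measure on $I$ with $\sum|k||\beta(k)|<\infty$. Then
\[
\sum_xx\,\pi_w(x)-\sum_xx\,m(x)=\langle\beta,t_w\rangle\,\kappa .
\]
\end{lemma}
\begin{proof}
We first show that $DQ_w=L_wD$. Let $h$ be bounded, and let $g=Dh$ on $I$ and $g=0$ elsewhere. Then
\[
Q_wh=Ah+S_2h+wg\ \text{ on }\{x_2\ge1\},\qquad
Q_wh=Ah+S_1h-(1-w)g\ \text{ on }\{x_1\ge1\}.
\]
From a point of $I$, the jumps of $S_1$ stay in the first set, those of $S_2$ stay in the second, and those of $A$ stay in $I$. The three operators commute. Therefore, on $I$,
\[
(S_1-S_2)Q_wh=Ag+wS_1g+(1-w)S_2g=L_wDh .
\]

Now let $\psi=\sum_{n\ge0}\beta(\mathrm{Id}+L_w)^n$. By \eqref{exit} it is summable. Its mass is $\langle\beta,t_w\rangle$, and $\psi L_w=-\beta$. Thus $(m+\psi D)Q_w=\beta D+\psi L_wD=0$, which gives $\pi_w=m+\psi D$. Apply this identity to $\min(x_i,n)$ and let $n\to\infty$. The functions $D\min(x_i,n)$ are uniformly bounded, so dominated convergence gives the result.
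\end{proof}

Since $\pi_{w'}Q_w=(w-w')\,\pi_{w'}|_ID$, we obtain
\begin{equation}\label{two}
f(w)-f(w')=(w-w')\langle\pi_{w'},t_w\rangle\,\kappa .
\end{equation}
In particular, $f$ is Lipschitz on $[0,1]$. The next consequence compares two models at the same weight.

\begin{corollary}\label{origin}
Let $\beta$ be a signed measure on $I$ with $\sum|k|^2|\beta(k)|<\infty$. Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\beta D$. Then
\[
f_{\sigma^+}(w)-f_{\sigma^-}(w)=\pi^\circ\langle\beta,t_w\rangle\,\kappa,\qquad 0\le w\le1,
\]
where $\pi^\circ=\gamma/(\gamma+\langle\nu^0+\sigma^-,\ell\rangle)$.
\end{corollary}
\begin{proof}
The measure $\beta D$ has mass zero and vanishes at the origin. So the two generators $Q_w^\pm$ differ only in the row of the origin, and there they differ by $\beta D$. Hence $\pi^-_wQ^+_w=\pi^\circ\beta D$, and Lemma \ref{comp} applies.
\end{proof}

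\subsection{Sums over paths}
We shall twice use the following fact. Let $p$ be a complex measure on $\Z^2$ with $|p|\le\bar p$. Let $V\ge0$ satisfy $\sum_\xi\bar p(\xi)V(k+\xi)\le V(k)$ on $I$, and let $|h|\le V$ off $I$. For $k\in I$ put
\begin{equation}\label{paths}
H(k)=\sum p(\xi_1)\cdots p(\xi_n)\,h(k+\xi_1+\cdots+\xi_n),
\end{equation}
where the sum runs over all paths from $k$ stopped on first leaving $I$. Induction on the maximal path length shows that the same sum, with $\bar p$ and $|h|$ in place of $p$ and $h$, is at most $V(k)$. Thus \eqref{paths} converges absolutely and $|H|\le V$. If we set $H=h$ off $I$, then $H(k)=\sum_\xi p(\xi)H(k+\xi)$ on $I$.

\section{What the power series determine}\label{psa}
We begin with the exit time at weights below $W$. Put $g_w(k)=\E_kY_2(\tau)$. For $w<w_+$, Wald's identity gives
\begin{equation}\label{wald}
t_w(k)=\frac{k_2-g_w(k)}{\kappa_2(w_+-w)} .
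\end{equation}

\begin{lemma}\label{outer}
Let $0\le w_0<w_-$. The functions $w\mapsto g_w(k)$, $k\in I$, extend holomorphically to a common disc about $w_0$, on which $|g_\omega(k)|\le Ck_2$. Moreover, $|g_w(k)|\le Ck_2(Cw)^{k_1}$ for small $w\ge0$. The disc and the constants do not depend on $\nu^0$.
\end{lemma}
\begin{proof}
We have $d_1(w_0)>0$, and every step satisfies $\xi_1\ge-1$. So there is $\eta>0$ with $\sum p_{w_0}(\xi)e^{-\eta\xi_1}<1$. For $|\omega-w_0|\le r$ we have
\[
|p_\omega|\le\bar p:=(w_0+r)p_1+(1-w_0+r)p_0,
\]
and for small $r$ we still have $s:=\sum\bar p(\xi)e^{-\eta\xi_1}<1$. Apply \eqref{paths} with $p=p_\omega$, $h(y)=y_21_{\{y_1=0\}}$ and
\[
V(y)=(|y_2|+C_0)e^{-\eta y_1},\qquad C_0=(1-s)^{-1}\sum_\xi\bar p(\xi)|\xi_2|e^{-\eta\xi_1}.
\]
This represents $g_\omega(k)$ as a uniformly convergent sum of polynomials in $\omega$, bounded by $V(k)$.

Every contributing path has at least $k_1$ steps with $\xi_1=-1$, and each such step has weight $\omega p_1(\xi)$. Hence $g_\omega(k)$ has a zero of order at least $k_1$ at $0$. Schwarz's lemma gives the second bound.
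\end{proof}

To treat $W$ we use regeneration. Choose $\Lambda$ larger than all jump rates, and let $(X^n)$ be the chain with matrix $\mathrm{Id}+Q_w/\Lambda$, started at the origin. Let $T=\min\{n\ge1:X^n=0\}$. Fix $i\in\{1,2\}$ and put $h_n(w)=\E[X^n_i;T>n]$. Then
\begin{equation}\label{regen}
f_i(w)=f_{*,i}+\pi^\circ\sum_{n\ge1}h_n(w).
\end{equation}
The transition matrix is a mixture of two stochastic matrices with weights $w$ and $1-w$. So $h_n$ is a homogeneous polynomial of degree $n$ in $(w,1-w)$ with non-negative coefficients. For $\omega=u+\mathrm iv$, with $u$ in a fixed compact subset of $(0,1)$, it follows that
\begin{equation}\label{bern}
|h_n(\omega)|\le(|\omega|+|1-\omega|)^n\max_{[0,1]}h_n\le e^{Cnv^2}\max_{[0,1]}h_n .
\end{equation}

\begin{theorem}\label{pos}
\begin{enumerate}
\item[(i)] The function $f$ is real analytic on $[0,w_-)$ and on $(w_+,1]$. Its Taylor series at $0$ and $1$ therefore determine it on $[0,1]\setminus W$.
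\item[(ii)] If two models satisfy $(\mathrm T_2)$ and their functions $f_i$ have the same Taylor series at $0$, then these functions agree on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Insert \eqref{wald} in \eqref{two} with $w'=0$. Since $\pi_0$ has finite mean, Lemma \ref{outer} gives analyticity on $[0,w_-)$. Exchanging the queues gives it on $(w_+,1]$. The endpoints $w_\pm$ follow by continuity.

(ii) Appendix \ref{appA} shows that $(\mathrm T_2)$ implies $\max_{[0,1]}h_n\le Ce^{-c\Omega_2(n)}$. Apply Cauchy's estimate and \eqref{bern} on a circle of radius $c'/\log(e+n)$, with $c'$ small. On a compact subinterval of $(0,1)$ we get
\[
|h_n^{(m)}(w)|\le C^{m+1}m!\,\log^m(e+n)\,e^{-c\sqrt n}.
\]
For $m\ge1$ we have $e+n\le(e+m)^2(1+\sqrt n/m)^2$. Hence, for $0<s<1$,
\[
\log(e+n)\le2\log(e+m)\,(1+\sqrt n/m)\le2s^{-1}\log(e+m)\,e^{s\sqrt n/m}.
\]
Taking $s<c$ and summing over $n$, we find that $f_i$ is smooth and
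\[
|f_i^{(m)}(w)|\le C^{m+1}\bigl(m\log(e+m)\bigr)^m .
\]
The series $\sum_m1/(m\log(e+m))$ diverges. By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{hor}, a function with these bounds that vanishes on a subinterval vanishes identically. By (i), the difference of our two functions vanishes near $0$. It therefore vanishes on $(0,1)$, and by continuity on $[0,1]$.
\end{proof}

\section{Two models with the same power series}\label{constr}
In this section the model is light-tailed. By Corollary \ref{origin}, our task is to find $\beta$ for which $\langle\beta,t_w\rangle$ is a prescribed function of $w$. We do so in two steps.
\begin{enumerate}
\item For each non-real $\omega$ near $W$, we construct a summable solution of $\psi L_\omega=0$. It produces the function $1/(\omega-w)$.
\item We write the prescribed function as a mixture of these Cauchy kernels.
\end{enumerate}

\subsection{Kernel analysis at complex weights}
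\begin{lemma}\label{eigen}
Let $K\subset W$ be a compact interval. There are $\varepsilon,c_0>0$ with the following property. For every $\omega$ in
\[
\mathcal R=\{u+\mathrm iv:u\in K,\ 0<|v|\le\varepsilon\}
\]
there is $\psi_\omega:I\to\mathbb C$, measurable in $\omega$, such that
\[
\psi_\omega L_\omega=0,\qquad\sum_{k\in I}\psi_\omega(k)=1,\qquad|\psi_\omega(k)|\le3e^{-c_0v^2|k|}.
\]
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $\varepsilon$. The kernel $P(\omega,z)=\sum_\xi p_\omega(\xi)e^{z\cdot\xi}$ is holomorphic for small $z\in\mathbb C^2$, and
\[
P(\omega,z)=1+d_1(\omega)z_1+d_2(\omega)z_2+O(|z|^2).
\]
By the implicit function theorem, for $\omega$ near $K$ and small $z_1$, the equation $P=1$ has a holomorphic solution
\[
z_2=-R(\omega)z_1+O(|z_1|^2),\qquad R(\omega)=\frac{\kappa_1(\omega-w_-)}{\kappa_2(w_+-\omega)} .
\]
Both $R$ and $R'$ are positive on $K$. Put $\alpha=\frac12\min_KR'/R$ and choose $z_1=\varepsilon(\mathrm iv+\alpha v^2)$. For $|v|\le\varepsilon$,
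\[
\re z_2=\varepsilon v^2\bigl(R'(u)-\alpha R(u)+O(\varepsilon)\bigr).
\]
Thus, for small $\varepsilon$, the numbers $a_j=\re z_j$ satisfy
\begin{equation}\label{roots}
c\varepsilon v^2\le a_j\le|z_j|\le C\varepsilon|v|,\qquad j=1,2.
\end{equation}
The function $h(k)=e^{-z\cdot k}$ therefore decays in both coordinates, and it satisfies $h(k)=\sum_\xi p_\omega(\xi)h(k-\xi)$ on $\Z^2$.

We now correct its boundary values. Both drifts are negative on $K$. So there is $\eta>0$, in the interior of the range of exponential moments, with $\sum p_u(\xi)e^{\eta\xi_j}\le1-c$ for $u\in K$ and $j=1,2$. Put
\[
V(k)=e^{-\eta k_1-a_2k_2}+e^{-a_1k_1-\eta k_2}.
\]
Since $|p_\omega|\le p_u+\varepsilon(p_0+p_1)$ and $a_j\le C\varepsilon^2$, for small $\varepsilon$ we have $\sum_\xi|p_\omega(\xi)|V(k-\xi)\le V(k)$. Also $|h|\le V$ off $I$, because $a_j\le\eta$ and one coordinate is non-positive there. Let $H$ be the sum \eqref{paths} for the reversed steps $p(\xi)=p_\omega(-\xi)$. Then $h-H$ vanishes off $I$ and satisfies the same equation as $h$ on $I$. This says precisely that $(h-H)L_\omega=0$.

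On $I$ we have $|h-H|\le|h|+V\le3e^{-\min(a_1,a_2)|k|}$. Finally, by \eqref{roots},
\[
\Bigl|\sum_I(h-H)\Bigr|\ge\frac1{|e^{z_1}-1||e^{z_2}-1|}-\frac1{\eta a_1}-\frac1{\eta a_2}
\ge\Bigl(\frac c{\varepsilon^2}-\frac C\varepsilon\Bigr)\frac1{v^2}\ge1
\]
when $\varepsilon$ is small. Fix such an $\varepsilon$ and divide $h-H$ by its sum. Measurability follows from the series \eqref{paths}.
\end{proof}

\begin{lemma}\label{cauchy}
Let $m$ be a complex measure on $\mathcal R$ with $\int|v|^{-6}|m|(d\omega)<\infty$. Put $\Psi=\re\int\psi_\omega\,m(d\omega)$ and $\beta=\Psi D^I$. Then, for all $w\in[0,1]$ and $k\in I$,
\begin{equation}\label{mix}
\langle\beta,t_w\rangle=\re\int\frac{m(d\omega)}{\omega-w},\qquad
|\Psi(k)|\le3\int e^{-c_0v^2|k|}\,|m|(d\omega).
\end{equation}
\end{lemma}
\begin{proof}
We have $\psi_\omega L_w=(w-\omega)\psi_\omega D^I$. Pair this with $t_w$ and use \eqref{exit} to get
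\[
\langle\psi_\omega D^I,t_w\rangle=\frac1{\omega-w}.
\]
Now integrate. Fubini's theorem applies because $\sum_k|k||\psi_\omega(k)|\le C|v|^{-6}$.
\end{proof}

The decay of $\Psi$ passes to $\beta$ and $\beta D$. Let the service jumps have an exponential moment of order $s_0$, and let a positive weight $\varpi$ satisfy $\varpi(k+\xi)\le Ce^{s_0|\xi|}\varpi(k)$. Since $D$ is a restricted convolution,
\begin{equation}\label{weights}
\langle|\beta|,\varpi\rangle+\langle|\beta D|,\varpi\rangle\le C\langle|\Psi|,\varpi\rangle .
\end{equation}
This covers the weights $(1+|k|)^n$, and the weights $e^{|k|/B}$ uniformly in $B\ge1/s_0$. It also covers $e^{\Omega_a(|k|)}$ for $a>0$, because $\Omega_a'(s)\to0$ as $s\to\infty$.

\subsection{Construction of the models}
We can now show that both parts of Theorem \ref{pos} are sharp.

\begin{theorem}\label{main}
Consider any light-tailed model.
\begin{enumerate}
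\item[(i)] Let $a>2$, and let $U\subset W$ be open and non-empty. There are measures $\sigma^+,\sigma^-\ge0$ with $\sum_k\sigma^\pm(k)e^{\Omega_a(|k|)}\le1$ such that
\[
f_{\sigma^+}(w)-f_{\sigma^-}(w)=\phi(w)\,\kappa,
\]
where $\phi>0$ on $U$ and $\phi=0$ on $[0,1]\setminus U$.
\item[(ii)] For every real $\phi\in C_c^\infty(W)$, there are finite measures $\sigma^+,\sigma^-\ge0$ with moments of all orders, and $c>0$, such that $f_{\sigma^+}-f_{\sigma^-}=c\,\phi\,\kappa$ on $[0,1]$.
\end{enumerate}
In both cases, the two mean vectors have the same Taylor series at $0$ and the same Taylor series at $1$.
\end{theorem}
\begin{proof}
Let $\phi$ be smooth and real, with support in a compact interval $K\subset W$, and take $\varepsilon$ from Lemma \ref{eigen}. Suppose that $\Phi\in C^1(\mathbb C)$ is supported in $K+\mathrm i[-\varepsilon,\varepsilon]$, equals $\phi$ on $\mathbb R$, and satisfies $|\bar\partial\Phi|\le C_n|v|^n$ for every $n$. The Cauchy--Pompeiu formula gives
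\[
\phi(w)=-\frac1\pi\iint\frac{\bar\partial\Phi(\omega)}{\omega-w}\,du\,dv .
\]
Lemma \ref{cauchy}, with $m=-\pi^{-1}\bar\partial\Phi\,du\,dv$, therefore gives $\beta$ such that
\begin{equation}\label{synth}
\langle\beta,t_w\rangle=\phi(w)\ \text{ on }[0,1],\qquad
|\Psi(k)|\le C\sup_\omega|\bar\partial\Phi(\omega)|e^{-c_0v^2|k|}.
\end{equation}

(ii) Every $\phi\in C_c^\infty$ has an extension $\Phi$ with these properties \cite[Chapter 8]{ds}. By \eqref{synth}, $\Psi$ decays faster than any power of $|k|$. Now use \eqref{weights} and Corollary \ref{origin}.

(i) Fix $b$ with $1<b<a/2$. For each point of $U$, Appendix \ref{appB} gives a smooth $\phi\ge0$ that is positive there and supported in a compact subinterval of $U$. It also gives an extension for which \eqref{synth} yields
\[
|\Psi(k)|\le Ce^{-c\,\Omega_{2b}(|k|)} .
\]
Since $2b<a$, \eqref{weights} shows that $\beta$ and $\beta D$ are summable with weight $e^{\Omega_a(|k|)}$.

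Choose countably many such functions $\phi_j$ so that the sets $\{\phi_j>0\}$ cover $U$, and let $\beta_j$ be the corresponding measures. Put $\beta=\sum_j\epsilon_j\beta_j$, where the $\epsilon_j>0$ are so small that
\[
\sum_j\epsilon_j\sum_k\bigl(|\beta_j(k)|+|\beta_jD(k)|\bigr)e^{\Omega_a(|k|)}\le1.
\]
Then $\langle\beta,t_w\rangle=\sum_j\epsilon_j\phi_j(w)$, and Corollary \ref{origin} completes the proof.
\end{proof}

\begin{remark}
Take $U=W$. The two models have the same truncated series and the same one-point and two-point Pad\'e approximants. At each $w\in W$, any sequence of these approximants fails to converge to the true mean for at least one of the two models.
\end{remark}

\begin{remark}
If $m$ is a unit mass at $\omega$, then $\sigma^\pm$ have exponential tails, and the means differ by a multiple of $\re(\omega-w)^{-1}$. For one of these two light-tailed models, the series at $0$ therefore diverges at every $w>|\omega|$. Here $|\omega|$ can be arbitrarily close to $w_-$.
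\end{remark}

\section{The number of coefficients under exponential tails}\label{number}
With exponential tails the series do determine the means, so the remaining question is how many terms are needed. Fix a light-tailed model and $w_0\in W$, and let
\[
\mathcal C_B=\Bigl\{\sigma\ge0:\sum_k\sigma(k)e^{|k|/B}\le1\Bigr\}.
\]
Let $j_Mf$ be the list of Taylor coefficients of $f$ of order less than $M$, at $0$ and at $1$. The best worst-case error is
\[
\mathcal E(M,B)=\inf_{\mathcal A}\ \sup_{\sigma\in\mathcal C_B}\bigl|\mathcal A(j_Mf_\sigma)-f_{\sigma,2}(w_0)\bigr| .
\]
The infimum is over all maps $\mathcal A$, which may depend on $B$, $w_0$ and the fixed model. The optimal map returns the midpoint of the range of values compatible with its input. Hence $2\mathcal E(M,B)$ is the supremum of $|f_{\sigma,2}(w_0)-f_{\sigma',2}(w_0)|$ over pairs in $\mathcal C_B$ with $j_Mf_\sigma=j_Mf_{\sigma'}$.

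\begin{theorem}\label{rate}
There are $c,C,B_0>0$, depending only on the light-tailed model and on $w_0\in W$, such that for all $B\ge B_0$ and $M\ge1$,
\[
cB^{-3}\exp\bigl(-Me^{-c\sqrt B}\bigr)\le\mathcal E(M,B)\le CB^{2}\exp\bigl(-Me^{-C\sqrt B}\bigr).
\]
In particular, the least $M$ with $\mathcal E(M,B)\le B^{-4}$ is $\exp(\Theta(\sqrt B))$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Choose $K=[w_0-2r,w_0+2r]\subset W$, and take $\varepsilon,c_0$ from Lemma \ref{eigen}. Put $\delta=\sqrt{2/(c_0B)}$, which is less than $\varepsilon/8$ for large $B$. Remove from the Riemann sphere the rectangle
\[
[w_0-r,w_0+r]+\mathrm i[2\delta,\varepsilon/2]
\]
and its mirror image in the real axis. Call the remaining domain $\mathcal O$. Let $G$ be the sum of its Green functions with poles at $0$ and $1$.

By symmetry, each rectangle has harmonic measure $1/2$ as seen from either pole. The periods of the harmonic conjugate of $G$ are therefore multiples of $2\pi$. So there is a holomorphic function $\zeta$ on $\mathcal O$ with $|\zeta|=e^{-G}\le1$ and $\zeta(0)=\zeta(1)=0$.

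We next bound $G(w_0)$. The complement of $\mathcal O$ contains a fixed rectangle. By monotonicity of Green functions, $G\le C_1$ in the channel $|u-w_0|\le r$, $|v|\le2\delta$, with $C_1$ independent of $\delta$. On the horizontal sides of the channel, $G=0$. The maximum principle then gives
\[
G(u+\mathrm iv)\le\sqrt2\,C_1\cos\Bigl(\frac{\pi v}{8\delta}\Bigr)\frac{\cosh(\pi(u-w_0)/(8\delta))}{\cosh(\pi r/(8\delta))}
\]
in the channel. Thus $G(w_0)\le e^{-c\sqrt B}$ for large $B$.

Put
\[
F(\omega)=\frac{e^{\mathrm i\vartheta}\zeta(\omega)^M}{\omega-w_0-\mathrm i\varepsilon/2},
\]
with $\vartheta$ real and chosen so that $F(w_0)>0$. This function is holomorphic on $\mathcal O$, vanishes at infinity, and has zeros of order $M$ at $0$ and $1$. Let $\Gamma$ consist of the boundary of $K+\mathrm i[\delta,\varepsilon]$ and its mirror image, both oriented clockwise. Then $|F|\le C$ on $\Gamma$, and for real $w$,
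\[
F(w)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{F(\omega)}{\omega-w}\,d\omega .
\]
Lemma \ref{cauchy} gives $\beta$ with $\langle\beta,t_w\rangle=\re F(w)$ and $|\Psi(k)|\le Ce^{-2|k|/B}$. By \eqref{weights}, $\sum|\beta D(k)|e^{|k|/B}\le CB^2$.

Apply Corollary \ref{origin} to $cB^{-2}\beta$. The resulting measures $\sigma^\pm$ lie in $\mathcal C_B$ and satisfy $j_Mf_{\sigma^+}=j_Mf_{\sigma^-}$. Since $\langle\sigma^-,\ell\rangle\le CB$, we have $\pi^\circ\ge c/B$. The means at $w_0$ thus differ by at least $cB^{-3}e^{-MG(w_0)}$.

\emph{Upper bound.} Let $\sigma\in\mathcal C_B$. Its mass is at most $1$, so the same $\Lambda$ can be used in \eqref{regen} for all $\sigma$. Put $s=c'/B$, with $c'$ small. The first increment of $\ell(X^n)$ has an exponential moment of order $s$ that is at most $C$. Before time $T$, each later increment has conditional exponential moment at most $1-\gamma s/\Lambda+Cs^2\le e^{-cs}$. Hence
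\[
h_n(w)\le Cs^{-1}\E[e^{s\ell(X^n)};T>n]\le CBe^{-cn/B},\qquad w\in[0,1].
\]
By \eqref{bern}, $f_{\sigma,2}$ extends holomorphically, with bound $CB^2$, to the region where $|v|<\delta:=c/\sqrt B$ and $u$ lies in a fixed compact subinterval of $(0,1)$. By \eqref{stab}, \eqref{two}, \eqref{wald} and Lemma \ref{outer}, it has the same bound on a fixed disc about $0$. It is therefore holomorphic and bounded by $CB^2$ on the $\delta$-neighbourhood $\mathcal U$ of $[0,w_0]$.

Let $G_{\mathcal U}$ be the Green function of $\mathcal U$ with pole $0$. If two of these means share $M$ coefficients at $0$, the maximum principle bounds their difference at $w_0$ by $CB^2e^{-MG_{\mathcal U}(w_0)}$. Comparison with a disc gives $G_{\mathcal U}(\delta/2)\ge\log2$. Harnack's inequality, applied along $[\delta/2,w_0]$ in steps of at most $\delta/4$, now gives $G_{\mathcal U}(w_0)\ge e^{-C/\delta}$.
\end{proof}

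\section{The special case of level-independent arrivals}\label{special}
We now require $q^{(0)}(0)=q(0)$, so that the functional equations of \cite{dim} hold exactly as written there.

\begin{theorem}\label{hom}
Consider a model with $q^{(0)}(0)=q(0)$ and bounded service jumps, and let $w_0\in W$. There are $c,C>0$ such that the following holds for all large integers $M$. There are measures $\sigma^\pm\ge0$ of mass at most $CM^{-2}$, supported in $\{|k|\le CM\}$, whose addition to both $q(0)$ and $q^{(0)}(0)$ gives two stable models with
\[
\sup_{[0,1]}|f^\pm|\le C,\qquad j_Mf^+=j_Mf^-,\qquad f_2^+(w_0)-f_2^-(w_0)\ge c .
\]
\end{theorem}
\begin{proof}
Let $\bar t(y)=\min(y_1/|d_1(w_0)|,\,y_2/|d_2(w_0)|)$. Choose $y^*$ with both coordinates at least $4$ and with the two terms of this minimum equal. Put $\chi(y)=(1-|y-y^*|)^+$ and $e_1=(1,0)$, and define
\[
\beta(k)=M^{-3}\bigl[2\chi(k/M)-\chi(k/M+e_1)-\chi(k/M-e_1)\bigr].
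\]
This measure annihilates affine functions and has total variation $O(1/M)$. It is supported where $k_1,k_2\ge2M$ and $|k|\le CM$.

Let $\sigma^\pm$ be the positive and negative parts of $\beta D=\beta*(p_1-p_0)$. The measure $p_1-p_0$ has mass zero and finite support, and $\chi$ is Lipschitz. Hence $|\beta D|\le CM^{-4}$, and its support has $O(M^2)$ points. Adding $\sigma^\pm$ therefore changes the drifts by $O(1/M)$ and the second moments by $O(1)$. For large $M$ both models satisfy our standing assumptions, and \eqref{stab} bounds their means uniformly.

We have $\pi_w^-Q_w^+=(\pi_w^-*\beta)D$. By Lemma \ref{comp},
\begin{equation}\label{homdiff}
f^+(w)-f^-(w)=\kappa\sum_x\pi_w^-(x)\sum_k\beta(k)\,t_w^+(x+k).
\end{equation}
Insert \eqref{wald}. Its affine part is annihilated by $\beta$. For fixed $M$, Lemma \ref{outer} shows that the rest is $O(w^{2M})$ as $w\downarrow0$. Exchanging the queues gives $O((1-w)^{2M})$ as $w\uparrow1$. Thus $j_Mf^+=j_Mf^-$.

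At $w=w_0$, the exit time is the minimum of the hitting times $\tau_1,\tau_2$ of zero by the two coordinates. Each coordinate has negative drift $d_i^+$ and downward steps of size one. Wald's identities give $\E_k\tau_i=k_i/|d_i^+|$ and $\operatorname{Var}_k\tau_i\le Ck_i$. Consequently,
\[
|t^+_{w_0}(x+k)-\bar t(k)|\le C(\sqrt M+|x|)
\]
for $k$ in the support of $\beta$. The double sum in \eqref{homdiff} is therefore $\langle\beta,\bar t\rangle+O(M^{-1/2})$. Finally, by convergence of Riemann sums,
\[
\langle\beta,\bar t\rangle\longrightarrow\int\chi(y)\bigl[2\bar t(y)-\bar t(y+e_1)-\bar t(y-e_1)\bigr]dy .
\]
The bracket is non-negative by concavity and is positive at $y^*$. So the limit is positive.
\end{proof}

\section{Conclusion}\label{conc}
For the class of walks in \cite{dim}, under our standing assumptions, the weights at which the two priority expansions always determine the mean queue lengths are exactly those outside $W$. Inside $W$, determination holds under $(\mathrm T_2)$ and fails under $(\mathrm T_a)$ for every $a>2$. Under exponential tails, the worst-case number of coefficients is exponential in the square root of the batch scale.

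Our examples with agreement to all orders, and the lower bound of Theorem \ref{rate}, use different arrival rates at the empty system. For level-independent arrivals we obtained agreement to any finite order. We do not know whether a single pair of such models can agree to all orders and have different means in $W$.

\appendix
\section{The tail of the regeneration time}\label{appA}
Assume $(\mathrm T_2)$. We show by a standard truncation that $h_n(w)\le Ce^{-c\Omega_2(n)}$, uniformly in $w\in[0,1]$.

Let $\Delta_j=\ell(X^j)-\ell(X^{j-1})$. The function $\Omega_2$ is increasing, and $\Omega_2(Cs)\le C\Omega_2(s)$ for $C\ge1$. So there is $c_1>0$ with $\E[e^{2c_1\Omega_2(|\Delta_j|)}\mid X^{j-1}]\le C$.

Put $\Delta_j'=\min(\Delta_j,n)$ and $s=c_1/\log^2(e+n)$. Then $s(\Delta_j')^+\le c_1\Omega_2(|\Delta_j|)$. Using $e^y\le1+y+y^2e^{y^+}$, we obtain, for $X^{j-1}\ne0$ and large $n$,
\[
\E[e^{s\Delta_j'}\mid X^{j-1}]\le1-\gamma s/\Lambda+Cs^2\le e^{-cs}.
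\]
For $j=1$ this expectation is at most $C$. On $\{T>n\}$ we have $\sum_{j\le n}\Delta_j>0$. Therefore
\[
\PP(T>n)\le\PP\bigl(\max_{j\le n}\Delta_j>n\bigr)+\E\bigl[e^{s\sum_{j\le n}\Delta_j'};T>n\bigr]
\le Cne^{-2c_1\Omega_2(n)}+Ce^{-cs(n-1)} .
\]
Since $\E|X^n|^2\le Cn^2$, the Cauchy--Schwarz inequality gives the claim.

\section{The extension used in Theorem \ref{main}(i)}\label{appB}
We use the following result \cite[Theorem 1.3.5]{hor}. If $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth probability density $\phi$, supported in $[0,\sum a_j]$, with $|\phi^{(m)}|\le2^m/(a_0\cdots a_m)$.

Take $a_j=\epsilon/((j+1)\log^b(e+j))$, where $b>1$ and $\epsilon$ is small, and translate. We obtain a function $\phi\ge0$ that is positive at a given point, has arbitrarily small support, and satisfies
\[
|\phi^{(m)}|\le C_1^{m+1}m!\,\log^{bm}(e+m).
\]
Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $N_m=\max(2C_1,1/\varepsilon)\log^b(e+m+1)$ and
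\[
\Phi(u+\mathrm iv)=\sum_{m\ge0}\frac{\phi^{(m)}(u)}{m!}(\mathrm iv)^m\chi(N_mv).
\]
The $m$th term and its first derivatives are bounded by $C(m+1)N_m2^{-m}\le C(2/3)^m$. So $\Phi$ is a $C^1$ extension of $\phi$, supported in $\operatorname{supp}\phi+\mathrm i[-\varepsilon,\varepsilon]$. Differentiating gives
\[
2\bar\partial\Phi=\sum_{m\ge0}\frac{(\mathrm iv)^m}{m!}\Bigl\{\phi^{(m+1)}(u)\bigl[\chi(N_mv)-\chi(N_{m+1}v)\bigr]+\mathrm iN_m\phi^{(m)}(u)\chi'(N_mv)\Bigr\}.
\]
Here the $m$th term is bounded by $C(2/3)^m$, and it vanishes unless $|v|\ge1/(2N_{m+1})$. It follows that $|\bar\partial\Phi|\le C_n|v|^n$ for every $n$. It also follows that
\[
|\bar\partial\Phi(\omega)|e^{-c_0v^2|k|}\le C\sum_{m\ge0}(2/3)^m\exp\Bigl(-\frac{c|k|}{\log^{2b}(e+m)}\Bigr)\le Ce^{-c\,\Omega_{2b}(|k|)},
\]
where the last step splits the sum at $m=|k|$.

\end{document}
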